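# Globally Attracting Fixed Points at Finite Width: Deep Random Networks Forget $n$ Inputs in $\Theta(n)$ Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, the kernel of a deep random network converges to a fixed point that depends only on the activation. We prove a counterpart of this result at finite width, for the joint law of all hidden representations of an arbitrarily large data set. We consider Gaussian networks of width $d\ge5$ with RMS normalization and an analytic activation such as tanh or GELU. If an explicit Lyapunov exponent is nonpositive, the representations collapse. If it is positive, the representations of any $n$ pairwise non-parallel inputs converge in total variation to a unique law, at an exponential rate that does not depend on $n$. Convergence takes at least about $n/d$ layers and, for inputs that are not extremely close, at most $O(d^3n)$ layers. At fixed width the mixing depth is therefore $\Theta(n)$, the smallest order that parameter counting allows. It follows that a tanh network of constant width and depth $O(n)$ is almost $n$-wise independent, and that its complexity grows linearly with depth. With layer normalization, convergence holds for every activation in our class once the width exceeds a constant.

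## 1 Introduction

Deep random networks lose track of the geometry of their inputs. Joudaki and Hofmann (2024) made this precise in the mean-field regime. For every nonlinear activation, the correlation between two hidden representations converges to a fixed point $\rho^*$ that does not depend on the inputs. They identified finite width as a main direction for further work.

At infinite width, pairs of inputs determine the whole law, because the preactivations form a Gaussian process. At finite width they do not. The representations of $n$ inputs have $n(d-1)$ degrees of freedom, while a layer supplies only $d^2$ random weights. For $n\ge d+2$, each transition is therefore supported on a null set. Convergence of pairwise correlations then leaves open whether the representations retain higher-order information about the data forever. We ask: *does a network of fixed width forget an entire data set, however large, and how many layers does this take?*

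We show that, whenever the representations do not collapse, the answer is yes, and that the required depth is linear in the size of the data set.

**Contributions:**

- We prove that the joint law of any number of representations has a unique, globally attracting fixed point exactly when an explicit Lyapunov exponent is positive. No ergodicity assumption is needed, and the width does not grow with the number of inputs or layers.
- We show that the mixing depth is $\Theta(n)$ at fixed width, with polynomial dependence on the width and a convergence rate independent of $n$.
- We identify the infinite-depth limit, deduce almost $n$-wise independence at constant width, and extend the results to layer normalization.

## 2 Related works

The kernel recursion goes back to Poole et al. (2016), Daniely et al. (2016) and Schoenholz et al. (2017). Finite-width corrections have been studied through expansions in depth over width (Hanin, 2024) and diffusion limits (Li et al., 2022). Caesar (2026) computes the finite-width shift of the edge of chaos to first order. Dunbar and Aaronson (2025) obtain approximate independence of the outputs on a fixed data set as the width diverges.

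Fixed width and unbounded depth were considered by Daneshmand et al. (2021) for batch normalization with linear activations. For nonlinear activations, Joudaki et al. (2023) assume geometric ergodicity and conjecture that it holds. We prove geometric ergodicity for RMS and layer normalization, and do not treat batch normalization. The closest limit theorem we know is that of Kozdoba and Mannor (2026). They find a sharp collapse threshold and a unique limit for compositions of RBF Gaussian processes, and leave the rate open. Their layers have infinitely many random parameters, so the dimension obstruction above does not arise.

Several of our tools come from stochastic flows. The role of the Lyapunov exponent in the motion of two points goes back to Baxendale and Stroock (1988). Dolgopyat et al. (2004) studied the mixing of a fixed number of points, and showed that two-point mixing implies mixing for a typical realization of the flow; see also Blumenthal et al. (2023). We also use a variation of the noise in the manner of Bismut (1981), and the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). The new ingredients are a nondegeneracy estimate for arbitrarily many inputs and an argument that turns it into a linear mixing bound.

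Our theorem is a neural network analogue of the convergence of random circuits to designs. There, polynomial dependence on the order (Brandão et al., 2016) was later improved to linear dependence (Chen et al., 2024). Those proofs rely on a group structure that our layers do not have.

## 3 Preliminaries

Let $S$ be the unit sphere of $\mathbb R^d$, and let $W_1,W_2,\dots$ be independent $d\times d$ matrices with standard Gaussian entries. The network is

$$x_\ell=F_{W_\ell}(x_{\ell-1}),\qquad F_W(x)=\frac{\phi(Wx)}{|\phi(Wx)|}.$$

With $h^\ell=\sqrt d\,x_\ell$, this is an MLP with RMS normalization after the activation. Below, $g$ is a standard Gaussian scalar and $Z,G$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Definition 1.** A non-affine activation $\phi:\mathbb R\to\mathbb R$ is *regular* if

1. it is holomorphic near a strip $|\operatorname{Im}z|\le a_0$, $0<a_0\le1$, and $\phi'$ is bounded on the strip;
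2. $\mathbb E|\phi'(g)|^{-s_0}<\infty$ for some $s_0>0$.

Examples are tanh, sigmoid, erf, sine, softplus, SiLU and GELU, with any nonzero gain and any shift. Rescaling $\phi$ does not change the network, so we take $\mathbb E\phi(g)^2=1$.

The kernel map is $\kappa(\rho)=\mathbb E\,\phi(Z_1)\phi(\rho Z_1+\sqrt{1-\rho^2}\,G_1)$, and $\kappa'(1)=\mathbb E\phi'(g)^2$. We use the following part of Theorem 1 of Joudaki and Hofmann (2024). If $\kappa'(1)>1$, the iterates of $\kappa$ converge locally uniformly on $(-1,1)$ to a fixed point $\rho^*\in[0,1)$ with $\kappa'(\rho^*)<1$.

For $x,y\in S$, put $\delta(x,y)=\sqrt{1-\langle x,y\rangle^2}$. For $X=(x^1,\dots,x^n)\in S^n$ with $n\ge2$, put

$$\delta(X)=\min_{i\ne j}\delta(x^i,x^j),\qquad \mathcal X_n=\{X:\delta(X)>0\}.$$

Passing all inputs through the same network gives a Markov chain $X_\ell$, with transition kernel $P$. We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $\log^-t=\max(0,-\log t)$. The vector of $2\times2$ minors of $y,y'$ is $y\wedge y'$, and $\odot$ is the entrywise product.

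## 4 The finite-width regime

For two inputs, the kernel sequence $\rho_\ell=\langle x^1_\ell,x^2_\ell\rangle$ is itself a Markov chain, by rotation invariance. Write $\delta_\ell=\sqrt{1-\rho_\ell^2}$.

**Definition 2.** The *Lyapunov exponent* at width $d$ is

$$\lambda_d=\mathbb E\log A,\qquad A=\frac{|\phi(Z)\wedge(\phi'(Z)\odot G)|}{|\phi(Z)|^2}.$$

The variable $A$ is the factor by which one layer stretches an infinitesimal angle.

**Proposition 1.** *Let $\phi$ be regular, $d\ge5$ and $\rho_0\in(-1,1)$.*

1. *If $\lambda_d\le0$, then $|\rho_\ell|\to1$ in probability.*
2. *If $\lambda_d>0$, there are constants $s\in(0,\frac12]$, $\gamma\in(0,1)$ and $C_0,C,c>0$, independent of $\rho_0$, such that*
$$\mathbb E\,\delta_1^{-s}\le\gamma\,\delta_0^{-s}+C_0,\tag{1}$$
$$\mathrm{TV}\big(\mathrm{Law}(\rho_t),\mathrm{Law}(\tilde\rho_t)\big)\le C\delta_0^{-s}e^{-ct/\log d},\tag{2}$$
*where $\tilde\rho_t$ is the chain started at $0$.*
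3. *As $d\to\infty$, $\lambda_d\to\frac12\log\kappa'(1)$. If $\kappa'(1)>1$, the constants in part 2 can be chosen independently of $d$ for large $d$, and $\sqrt d(\rho-\rho^*)$ is bounded in probability under the invariant law.*

Thus $\lambda_d>0$ at all large widths for GELU and for every centered regular activation, including tanh.

## 5 Convergence of the representations with general activations

Our main result shows that the same exponent governs any number of inputs.

**Theorem 1.** *Let $\phi$ be regular, $d\ge5$ and $\lambda_d>0$. For every $n\ge2$, the chain $X_\ell$ has exactly one invariant probability measure $\pi_n$ on $\mathcal X_n$. For every $X_0\in\mathcal X_n$:*

1. *At every depth $L$,*
$$\mathrm{TV}\big(\mathrm{Law}(X_L),\pi_n\big)\le\frac1{\delta(X_0)}\exp\Big(Cnd-\frac{cL}{d^2}\Big).$$
2. *If $L<n(d-1)/d^2$, then $\mathrm{TV}(\mathrm{Law}(X_L),\pi_n)=1$.*

*The constants $C,c>0$ do not depend on $n$, $L$ or $X_0$. If $\kappa'(1)>1$, they depend only on $\phi$.*

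**Implications.** For inputs with $\delta(X_0)\ge e^{-n}$, the depth needed to come within distance $1/4$ of $\pi_n$ satisfies

$$\frac{d-1}{d^2}\,n\ \le\ L_{\rm mix}\ \le\ Cd^3n .$$

Beyond this depth, no test on the full hidden layer can reliably tell two such data sets apart without access to the weights. The Gram matrix obeys the same bounds up to one layer, because it determines the law of the next layer. By Proposition 1, the condition $\lambda_d>0$ is also necessary for convergence to a law on $\mathcal X_n$.

The laws $\pi_n$ fit together into one limiting object, the finite-width counterpart of $\rho^*$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a random non-atomic probability measure $\mu_\infty$ on $S$ such that $\pi_n=\mathbb E\,\mu_\infty^{\otimes n}$ for all $n$. For every non-atomic data distribution on $S$, its image under the first $L$ layers converges in law to $\mu_\infty$.*

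Since the error in Theorem 1 can be made much smaller than $2^{-n}$, it also controls individual labelings.

**Corollary 2.** *Suppose in addition that $\phi$ is odd, $\delta(X_0)\ge e^{-n}$ and $L\ge C'd^3n$, where $C'$ depends only on $C,c$. Label each input by the sign of the first coordinate of $x^i_L$. Then every labeling in $\{\pm1\}^n$ has probability $(1\pm e^{-n})2^{-n}$.*

*Consequently, for any fixed class of classifiers with VC dimension at most $n/300$, the probability that some member matches two thirds of the labels is at most $2e^{-n/40}$.*

At constant width, a random network with $O(n)$ parameters thus labels $n$ inputs like a uniformly random function. With high probability, no fixed class of VC dimension $o(L)$ approximates it, whatever the architecture of that class.

### 5.1 From two inputs to many

The proof has three steps.

*Independent noise is free.* Over $k\gtrsim nd$ layers, a small change of the weights can compensate for any perturbation of the inputs of size $r=e^{-O_d(k)}$. Adding independent noise of size $r$ to every input therefore barely changes the law of the output.

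*Chaos erases the starting point.* After this perturbation, the inputs are independent conditionally on the weights. Two-point mixing shows that a typical network sends any two caps of radius $r$ to distributions that agree down to scale $r$. This takes $O_d(\log(1/r))$ layers.

*Closeness becomes equality.* We couple two data sets to within distance $r$, one input at a time, and apply the first step again.

**Key insights.** An exponentially weak smoothing estimate is enough, since chaos recovers an exponential loss in linear depth. To prove that estimate we must exclude cancellations among arbitrarily many inputs. We do so at a singular weight matrix that folds the sphere at one chosen input and at no other. That input then dominates, and analyticity carries the resulting lower bound to typical weights.

## 6 Extension to layer normalization

Let $\Pi_0$ be the orthogonal projection onto $\mathbf 1^\perp$. Layer normalization after the activation gives the map $F_W(x)=\Pi_0\phi(Wx)/|\Pi_0\phi(Wx)|$ on the unit sphere of $\mathbf 1^\perp$. Adding a constant to $\phi$ has no effect, so we take $\mathbb E\phi(g)=0$ and $\mathbb E\phi(g)^2=1$. In the definition of $A$, apply $\Pi_0$ to both $\phi(Z)$ and $\phi'(Z)\odot G$.

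**Proposition 2.** *For $d\ge7$, Proposition 1, Theorem 1 and both corollaries hold for this network, with $n(d-2)/d^2$ in part 2 of the theorem. For every regular activation, $\lambda_d>0$ at all sufficiently large widths, and $\rho^*=0$.*

**Implications.** Wide sigmoid networks collapse under RMS normalization. Under layer normalization they converge to a nondegenerate law, for data sets of every size.

## 7 Discussion

The global convergence of the mean-field kernel reflects a stronger fact at finite width. The whole joint law has an attracting fixed point, and its existence is decided by two inputs alone.

Our bounds determine the dependence on $n$ but not the dependence on $d$. We have not closed the gap between $n/d$ and $d^3n$. The proof also needs Gaussian weights and analytic activations, so it does not cover ReLU. Batch normalization couples the inputs within a layer and would need a different argument.

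## A Supplementary theorems and proofs

Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $\phi$ and, from Section A.3 on, on the constants in (1) and (2). By Cauchy's estimate, $\phi''$ is bounded on $\mathbb R$.

### A.1 Two inputs

Realize one step of the kernel sequence by

$$Z'=\rho_0Z+\delta_0G,\qquad u=\phi(Z),\qquad u'=\phi(Z').$$

Then $\delta_1=|u\wedge u'|/(|u||u'|)$.

**Lemma S.1.** *There is $s_1\in(0,\frac12)$ such that, uniformly in $d$ and $\rho_0$,*

$$\mathbb E(|u|^2/d)^{-s_1}\le C,\qquad \mathbb E(\delta_1/\delta_0)^{-s_1}\le C.$$

*Proof.* Let $f(t)=(\phi(m+\delta t)-y)/\delta$ with $0<\delta\le1$. Then $f'(t)=\phi'(m+\delta t)$ and $|f''|\le C$. For $\varepsilon\le1$, divide $\mathbb R$ into intervals of length $c\varepsilon^{1/3}$. On an interval containing a point with $|f'|\ge\varepsilon^{1/3}$, we have $|f'|\ge\varepsilon^{1/3}/2$ throughout, so $\{|f|\le\varepsilon\}$ meets it in length at most $4\varepsilon^{2/3}$. Summing against the Gaussian density gives

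$$\mathbb P\big(|f(g)|\le\varepsilon,\ |f'(g)|\ge\varepsilon^{1/3}\big)\le C\varepsilon^{1/3}.$$

Now let $(m,y)$ be random and independent of $g$, with $m+\delta g$ standard Gaussian. Regularity yields

$$\mathbb P(|f(g)|\le\varepsilon)\le C\varepsilon^{1/3}+C\varepsilon^{s_0/3}.\tag{3}$$

In particular $|\phi(g)|$ has a finite negative moment. The first claim follows from Jensen's inequality.

Put $\Delta_{ab}=u_au_b'-u_bu_a'$. Then $\Delta_{12}/\delta_0=u_1f(G_2)$, with $m=\rho_0Z_2$, $\delta=\delta_0$ and $y=u_2u_1'/u_1$. By (3) and Hölder's inequality, $|\Delta_{12}|/\delta_0$ has a uniformly bounded negative moment. Finally,

$$(\delta_1/\delta_0)^{-s_1}=\Big(\frac{|u||u'|}{d}\Big)^{s_1}\Big(\frac1{d^2}\sum_{a<b}\frac{\Delta_{ab}^2}{\delta_0^2}\Big)^{-s_1/2}.$$

Apply Cauchy–Schwarz, and then Jensen's inequality to the average. ∎

In particular, the chain stays in $\mathcal X_n$ almost surely.

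**Proof of Proposition 1.** As $\rho_0\to1$, we have $\delta_1/\delta_0\to A$. Hence $\mathbb EA^{-s_1}\le C$ by Fatou's lemma. Also $A\le C|G|/|u|$, so $\log A$ has an exponential moment bounded uniformly in $d$. The law of large numbers gives $A^2\to\kappa'(1)$ in probability as $d\to\infty$. Therefore $\lambda_d\to\frac12\log\kappa'(1)$.

*The drift bound (1).* Fix $d$ with $\lambda_d>0$, and choose $s\le s_1/2$ with $\mathbb EA^{-s}<1$. By Lemma S.1, the variables $(\delta_1/\delta_0)^{-s}$ are uniformly integrable. Their mean thus tends to $\mathbb EA^{-s}$ as $\rho_0\to1$.

If $\phi$ is odd or even, the same holds as $\rho_0\to-1$, by symmetry. Otherwise $\phi(Z)$ and $\phi(-Z)$ are almost surely non-parallel, by analyticity, and the mean tends to $0$. So $\mathbb E(\delta_1/\delta_0)^{-s}\le\gamma<1$ for small $\delta_0$. Lemma S.1 covers the remaining $\delta_0$.

Suppose now that $\kappa'(1)>1$, and take $s=s_1/2$. Along any sequence with $d\to\infty$ and $\rho_0\to1$, apply the law of large numbers to $u$ and $(u'-u)/\delta_0$. The entries of the latter are bounded by $C(|Z_a|+|G_a|)$. This gives $\delta_1/\delta_0\to\sqrt{\kappa'(1)}$ in probability. Along sequences with $\rho_0\to-1$, either symmetry applies, or $|\kappa(-1)|<1$ and the ratio diverges. Hence (1) holds with the same constants for all large $d$.

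*The mixing bound (2).* We use Harris' theorem in the following form (Hairer et al., 2011). Suppose that a Markov kernel $Q$ and a function $V\ge1$ satisfy $QV\le\gamma V+C_1$. Suppose also that $\mathrm{TV}(Q(x,\cdot),Q(y,\cdot))\le1-\varepsilon$ whenever $V(x),V(y)\le4C_1/(1-\gamma)$. Then $Q$ has a unique invariant law, and

$$\mathrm{TV}(Q^m(x,\cdot),Q^m(y,\cdot))\le C(V(x)+V(y))e^{-cm},$$

with constants depending only on $\gamma,C_1,\varepsilon$.

Take $V=\delta^{-s}$. Every positive power of the transition kernel satisfies the drift condition with $C_1=C_0/(1-\gamma)$, and the relevant sublevel set is a compact interval $I\subset(-1,1)$. At fixed $d$, the densities of $(Z,Z')$ for $\rho_0\in I$ have a common positive lower bound on a ball. This proves (2).

To obtain uniform constants, note that the errors $e_\ell=\rho_\ell-\kappa(\rho_{\ell-1})$ satisfy $\mathbb Ee_\ell^2\le C/d$. Choose a neighbourhood of $\rho^*$ on which $|\kappa'|\le\alpha<1$. Choose $m_0$ such that $m_0$ iterations of $\kappa$ map $I$ into its middle half. Let $m=\lceil C\log d\rceil$. With probability $1-O(m/d)$, all of $|e_1|,\dots,|e_m|$ are below a small fixed constant. The chain then lies in the neighbourhood from time $m_0$ to time $m$, and

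$$|\rho_m-\rho^*|\le2\alpha^{m-m_0}+\sum_{\ell\le m}\alpha^{m-\ell}|e_\ell|.$$

The right side has mean at most $C/\sqrt d$. So, from every point of $I$, we have $|\rho_m-\rho^*|\le C/\sqrt d$ with probability at least $1/2$.

Any two starting values in this window give laws of $(Z,Z')$ with relative entropy at most $C$, and hence total variation distance at most $1-c$. Harris' theorem for the $(m+1)$-step kernel proves (2) uniformly in $d$. The invariant laws are tight in $(-1,1)$ by (1). The same estimate, on an arbitrary compact interval, therefore proves the last assertion of part 3.

*Collapse.* Fix $d$ with $\lambda_d\le0$; constants may now depend on $d$. Put $\theta_\ell=\arccos\rho_\ell$ and $\xi=\log(\theta_1/\theta_0)$. For $\theta_0\le\pi/2$,

$$\tfrac2\pi\,\delta_1/\delta_0\le\theta_1/\theta_0\le C(|Z|+|G|)/|u|,$$

so $\xi$ has a uniformly bounded exponential moment.

Fix a small $\varepsilon>0$. Outside an event of probability $O(\theta_0^c)$, the quantities $|Z|,|G|,1/|u|,1/A$ are at most $\theta_0^{-\varepsilon}$. Taylor's formula then gives $|\xi-\log A|\le C\theta_0^{1/2}$. Hence $\mathbb E\xi=\lambda_d+O(\theta_0^{c_1})$ for some $c_1>0$. For $f(\theta)=-\log\theta+\theta^{c_2}$ with small $c_2\in(0,c_1)$,

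$$\mathbb Ef(\theta_1)-f(\theta_0)=-\lambda_d+O(\theta_0^{c_1})+\theta_0^{c_2}\big(\mathbb EA^{c_2}-1+o(1)\big).$$

This is positive for $\theta_0$ below some small $\eta$. When $\lambda_d=0$, we use that $\mathbb EA^{c_2}>1$ by strict Jensen.

If the hitting time of $\{\theta\ge\eta\}$ had finite mean, optional stopping would give $f(\theta_0)\le\sup_{[\eta,\pi]}f$. So this time has infinite mean for all sufficiently small $\theta_0$.

The transition laws from different points are mutually equivalent. They charge $\{\theta\ge\eta\}$ and every set $\{\theta<\varepsilon\}$. All return times to $\{\theta\ge\eta\}$ thus have infinite mean, and Kac's formula excludes an invariant probability measure. For an irreducible aperiodic chain without such a measure, the probability of lying in any small set tends to zero (Meyn and Tweedie, 2009, Chapter 18). Compact subsets of $(-1,1)$ are small, which proves part 1. ∎

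### A.2 Nondegeneracy of one layer

For $x\in S$, write $z=Wx$, $u=\phi(z)$ and $D=\operatorname{diag}\phi'(z)$. The derivative of $F_W$ at $x$ is

$$J:x^\perp\to u^\perp,\qquad Jv=\Pi_{u^\perp}DWv/|u|,$$

where $\Pi_{u^\perp}$ is the orthogonal projection. Define

$$\beta(W,x)=(2+\|W\|_F)(1+|u|^{-1})(1+\|J^{-1}\|).$$

**Lemma S.2.** *The law of $\beta(W,x)$ does not depend on $x$, and $\mathbb E\beta^{s_2}\le d^C$ for some $s_2>0$ depending only on $\phi$.*

*Proof.* The first claim follows from rotation invariance. Given $z$, the restriction of $W$ to $x^\perp$ is standard Gaussian. Thus $|u|J=(\Pi_{u^\perp}D^2\Pi_{u^\perp})^{1/2}\Gamma$, where $\Gamma$ is a square standard Gaussian matrix. It follows that

$$\|J^{-1}\|\le|u|\,\max_a|\phi'(z_a)|^{-1}\,\|\Gamma^{-1}\|.$$

Each row norm of $\Gamma^{-1}$ has the law of $1/|g|$. Regularity, Lemma S.1 and Hölder's inequality finish the proof. ∎

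The next lemma is a standard form of propagation of smallness.

**Lemma S.3.** *Let $f$ be holomorphic near the strip $|\operatorname{Im}t|\le a$, where $a\le1$. Suppose that $|f(t)|\le M(1+|t|)^m$ on the strip, with $M\ge1$ and $m\in\mathbb N$. Then, for an absolute constant $C$,*

$$\int_{\mathbb R}\log^-|f(t)|\,e^{-\pi|t|/a}\,dt\le C\big(\log^-|f(0)|+\log M+m\big).$$

*Proof.* The function $\tilde f=f/(M(6+3it)^m)$ satisfies $|\tilde f|\le\min(1,|f|)$. So $U=-\log|\tilde f|$ is nonnegative and superharmonic, and $U(0)\le\log^-|f(0)|+\log M+m\log6$.

By the mean value inequality on $|t|=a/2$, some point $w$ of this circle has $\operatorname{Im}w\ge a/4$ and $U(w)\le3U(0)$. In the strip $0<\operatorname{Im}t<a$, the value $U(w)$ dominates the Poisson integral of the boundary values. The Poisson kernel from $w$ to the real line is

$$\frac1{2a}\,\frac{\sin(\pi\operatorname{Im}w/a)}{\cosh(\pi(t-\operatorname{Re}w)/a)-\cos(\pi\operatorname{Im}w/a)}\ \ge\ c\,e^{-\pi|t|/a}.\qquad∎$$

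We can now prove the central estimate. Here $J_j$ denotes the derivative of $F_W$ at $x^j$, and $J_j^{-\top}$ is its inverse transpose.

**Lemma S.4 (fold lemma).** *Let $X\in\mathcal X_n$ satisfy $\sum_{j\ne1}\log(1/\delta(x^1,x^j))\le C_2n$. Let $q=(q^1,\dots,q^n)$ with $q^j\perp x^j$ and $q^1\neq0$. With probability at least $1/2$,*

$$\Big|\sum_j(J_j^{-\top}q^j)\wedge F_W(x^j)\Big|\ge|q|\exp\Big(-Cd^{2/3}\Big(nd+\log\frac{|q|}{|q^1|}\Big)\Big),$$

*where $C$ depends only on $\phi$ and $C_2$.*

*Proof.* Assume $|q|=1$, and put $\mathcal L=nd\log d+\log(1/|q^1|)$.

*Step 1: clearing denominators.* Define

$$B_j=\begin{pmatrix}D_jW&u^j\\ (x^j)^\top&0\end{pmatrix}.$$

Almost surely, $B_j$ is invertible, since $J_j$ is. If $B_j^\top(p,t)=(q^j,0)$, then $p\perp u^j$ and $J_j^{-\top}q^j=|u^j|p$. So the $j$-th summand in the lemma equals $p\wedge u^j$.

Let $\hat p^j$ be the first $d$ coordinates of $\operatorname{adj}(B_j)^\top(q^j,0)$, and set

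$$H(W)=\sum_j\Big(\prod_{l\ne j}\det B_l\Big)\,\hat p^j\wedge u^j .$$

The sum in the lemma is $H(W)/\prod_j\det B_j$. The function $H$ is holomorphic wherever all preactivations lie in the strip of Definition 1.

*Step 2: a fold at the first input.* Let $v$ be a uniform unit vector in $(x^1)^\perp$, independent of $W$. Put $W_0=W(I-vv^\top)$. In this step, everything is evaluated at $W_0$. We claim that

$$\mathbb E\log^-|H(W_0)|\le C\mathcal L.\tag{4}$$

Since $B_j(v,0)=(0,\langle x^j,v\rangle)$, we have $\det B_1=0$. Hence

$$H(W_0)=\Big(\prod_{j\ge2}\det B_j\Big)\,\hat p^1\wedge u^1.$$

Fix $j$ and put $\sigma=(1-\langle x^j,v\rangle^2)^{1/2}$. Complete $v$ to an orthonormal basis $v,f_1,\dots,f_{d-1}$, with $f_1$ along the projection of $x^j$ onto $v^\perp$. Given $v$, the vectors $w_m=Wf_m$ are independent standard Gaussians, and $z=W_0x^j=\sigma w_1$.

Expanding along the column $v$ gives, for $j\ge2$,

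$$|\det B_j|=|\langle x^j,v\rangle|\,\big|\det(u,Dw_1,\dots,Dw_{d-1})\big|.\tag{5}$$

For $j=1$, that column vanishes. Cramer's rule gives, for all $y\in\mathbb R^d$,

$$\langle\hat p^1,y\rangle=\pm\langle q^1,v\rangle\det(y,u,Dw_2,\dots,Dw_{d-1}).$$

So $\hat p^1\perp u$, and

$$|\hat p^1\wedge u|=|\langle q^1,v\rangle|\,|u|\,\operatorname{vol}(u,Dw_2,\dots,Dw_{d-1}).\tag{6}$$

We bound the expected $\log^-$ of each factor in (5) and (6).

- A coordinate $v_1$ of a uniform unit vector in $\mathbb R^{d-1}$ satisfies $\mathbb E\log^-|v_1|\le C\log d$. The two inner products therefore contribute at most $\log(1/\delta(x^1,x^j))+C\log d$ and $\log(1/|q^1|)+C\log d$.
- We have $\mathbb E\sigma^{-2}\le\mathbb E(1-v_1^2)^{-1}=(d-3)/(d-4)\le2$. As $\sigma\le1$, the density of any two coordinates of $z$ is at most twice the standard Gaussian density. By regularity and Jensen's inequality, $\mathbb E\log^-\min_a|\phi'(z_a)|\le C\log d$. Similarly $\mathbb E\log^-|u|\le C$.
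- Write each determinant or volume as a product of successive distances. For $m\ge2$, the distance of $Dw_m$ from the span of its predecessors is at least $|\langle\nu,Dw_m\rangle|$, where $\nu$ is a unit normal to that span. Conditionally on $v,w_1,\dots,w_{m-1}$, this inner product is a centered Gaussian with standard deviation at least $\min_a|\phi'(z_a)|$. These factors contribute $Cd\log d$ in total.
- The remaining factor in (5) is $|u\wedge Dw_1|\ge|u\wedge Dz|\ge|\chi(z_1,z_2)|$, where
$$\chi(t_1,t_2)=\phi(t_1)\,t_2\phi'(t_2)-\phi(t_2)\,t_1\phi'(t_1).$$
If $\chi\equiv0$, then $t\phi'$ is a multiple of $\phi$. Then $\phi$ is a monomial with bounded derivative, hence affine, which is excluded. Apply Lemma S.3 to one variable after the other, centered at a real point where $\chi\ne0$. This gives $\mathbb E\log^-|\chi(G_1,G_2)|<\infty$, so this factor contributes $C$.

Summing over $j$ proves (4).

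*Step 3: from the fold to typical weights.* Write $Wv=T\omega$ with $T\ge0$ and $|\omega|=\sqrt d$. The variables $T$, $\omega$ and $(v,W_0)$ are independent, and the density of $T$ is at most $C\sqrt d$. Let $\mathcal A$ be the event that $T\le4$ and $\|\omega\|_\infty\le C\sqrt{\log d}$. It has probability at least $0.8$.

Put $W(t)=W_0+t\omega v^\top$, so that $W(T)=W$. Let $f(t)=\langle\zeta,H(W(t))\rangle$, where $\zeta=H(W_0)/|H(W_0)|$. This function is holomorphic near the strip $|\operatorname{Im}t|\le a_0/\|\omega\|_\infty$. On that strip,

$$\|B_j\|\le C\sqrt d\,(1+\|W_0\|)(1+|t|).$$

Hence $|f(t)|\le M(1+|t|)^{n(d+1)}$, with $M=n\big(C\sqrt d(1+\|W_0\|)\big)^{n(d+1)}$. Note that $\mathbb E\log M\le Cnd\log d$. Integrating first over $T$, Lemma S.3 and (4) give

$$\mathbb E\big[\mathbf 1_{\mathcal A}\log^-|H(W)|\big]\le C\sqrt d\,e^{C\sqrt{\log d}}\,\mathcal L .$$

At $W$ itself, $\mathbb E\log^+\prod_j|\det B_j|\le Cnd\log d$. Apply Markov's inequality to both bounds, each with failure probability $0.1$. Since $\sqrt d\,e^{C\sqrt{\log d}}\log d\le C'd^{2/3}$, the lemma follows. ∎

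### A.3 Smoothing

From now on $\lambda_d>0$, and

$$V(X)=\sum_{i<j}\delta(x^i,x^j)^{-s}.$$

**Lemma S.5.** *Let $k\ge Cnd$ and $r=\exp(-Cd^{3/4}k)$. If $X\in\mathcal X_n$, $X'\in S^n$ and $\max_i|x^i-x'^i|\le r$, then*

$$\mathrm{TV}\big(P^k(X,\cdot),P^k(X',\cdot)\big)\le V(X)e^{-ck}.$$

*Moreover, the singular part of $P^k(X,\cdot)$ with respect to surface measure has mass at most $V(X)e^{-ck}$.*

*Proof.* Start the chain at $X$, and write $w=(W_1,\dots,W_k)$. Let $\mathcal T_\ell$ be the tangent space of $S^n$ at $X_\ell$. It has dimension $N=n(d-1)$. Let $\mathcal J_\ell:\mathcal T_0\to\mathcal T_\ell$ be the derivative of the first $\ell$ layers. It is block diagonal, with one block per input.

For $a<b$ put $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$, and define

$$\xi_{\ell,ab}=\mathcal J_\ell^{-1}(\Omega_{ab}x^j_\ell)_{j\le n},\qquad M_m=\sum_{\ell=1}^m\sum_{a<b}\xi_{\ell,ab}\xi_{\ell,ab}^\top .$$

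Let $J_{j,\ell}$ be the derivative of layer $\ell$ at $x^j_{\ell-1}$. For $p\in\mathcal T_0$ and $q=\mathcal J_{\ell-1}^{-\top}p$,

$$\langle p,(M_\ell-M_{\ell-1})p\rangle=\Big|\sum_j(J_{j,\ell}^{-\top}q^j)\wedge x^j_\ell\Big|^2.\tag{7}$$

*Step 1: upper bounds.* For each $i$, the variables $\beta(W_\ell,x^i_{\ell-1})$, $\ell\le k$, are independent and identically distributed. Let $\mathcal E$ be the event that their product is at most $d^{Ck}$ for every $i$. By Lemma S.2 and Markov's inequality, $\mathbb P(\mathcal E^c)\le ne^{-k}$. On $\mathcal E$, the quantities $|w|$, $\|\mathcal J_\ell^{\pm1}\|$ and $\|M_\ell\|$, for $\ell\le k$, are at most $\Lambda=d^{C'k}$.

*Step 2: a lower bound on $M_{k-1}$.* Put $\eta=\exp(-Cd^{3/4}k)$, with $C$ large, and $\tau=\eta^2/(2\Lambda)$. We show that the event

$$\mathcal G=\mathcal E\cap\{\lambda_{\min}(M_{k-1})>\tau\}$$

satisfies $\mathbb P(\mathcal G^c)\le V(X)e^{-ck}$.

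The matrices $R_\ell=\tau(M_\ell+\tau I)^{-1}$ decrease with $\ell$. Fix an orthonormal basis of $\mathcal T_0$ adapted to its blocks. If $\lambda_{\min}(M_{k-1})\le\tau$, then $\operatorname{tr}R_{k-1}\ge1/2$. So some basis vector $e$ satisfies

$$\langle e,R_\ell e\rangle\ge\frac1{2N}\qquad\text{for all }\ell\le k-1.\tag{8}$$

We fix $e$, belonging to input $i$, and take a union bound at the end. Define

$$U_\ell=\frac1{n-1}\sum_{j\ne i}\delta(x^i_\ell,x^j_\ell)^{-s}.$$

Call layer $\ell$ *spread* if $U_{\ell-1}\le2C_0/(1-\gamma)$. By (1), the conditional mean of $U_\ell$ is at most $(1+C_0)U_{\ell-1}$ at a spread layer. At any other layer it is at most $\gamma'U_{\ell-1}$, where $\gamma'=(1+\gamma)/2$. If $n_m$ counts the spread layers among the first $m$, then

$$U_m\,\gamma'^{-(m-n_m)}(1+C_0)^{-n_m}$$

is a supermartingale. Since $U_m\ge1$ and $U_0\le V(X)$, we obtain $\mathbb P(n_{k-1}\le c_3k)\le CV(X)e^{-ck}$ for some $c_3>0$.

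Put $p_\ell=R_{\ell-1}e$ and $q_\ell=\mathcal J_{\ell-1}^{-\top}p_\ell$. Both are determined before layer $\ell$, and $q_\ell^i\ne0$. At a spread layer, Jensen's inequality gives the hypothesis of Lemma S.4, with $i$ as the distinguished input. Call such a layer *successful* if the conclusion of that lemma holds for $q_\ell$. This has conditional probability at least $1/2$. By Azuma's inequality, outside an event of probability $CV(X)e^{-ck}$, there are at least $c_3k/4>2N$ successful layers before $k$.

Suppose that $\mathcal E$ and (8) both hold. Then $|q_\ell|\le\Lambda$ and $|q_\ell^i|\ge1/(2N\Lambda)$. So at a successful layer, (7) and Lemma S.4 give

$$\langle p_\ell,(M_\ell-M_{\ell-1})p_\ell\rangle\ge\exp(-Cd^{2/3}k\log d)\ge\eta.$$

On the other hand,

$$\langle p_\ell,(M_{\ell-1}+\tau I)p_\ell\rangle=\tau\langle e,R_{\ell-1}e\rangle\le\tau.$$

All generalized eigenvalues of $M_\ell+\tau I$ relative to $M_{\ell-1}+\tau I$ are at least $1$. By the last two displays, the largest is at least $\eta/\tau=2\Lambda/\eta$. Each success therefore multiplies $\det(M_\ell+\tau I)$ by at least $2\Lambda/\eta$, and the determinant never decreases. Its total growth is at most

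$$(2\Lambda/\tau)^N=(2\Lambda/\eta)^{2N}.$$

So there are at most $2N$ successes. This shows that $\mathcal E$ and (8) hold together with probability at most $CV(X)e^{-ck}$. The union bound over $e$ is absorbed by $k\ge Cnd$, and the claim follows.

*Step 3: moving the weights.* Write $X_k=\Phi(w,X)\in\mathbb R^{nd}$ and $\Xi=\partial_w\Phi$. For $\ell<k$, varying $W_{\ell+1}$ in the direction $W_{\ell+1}\Omega_{ab}$ moves $X_k$ in the direction $\mathcal J_k\xi_{\ell,ab}$. On $\mathcal G$, every $y\in\mathcal T_k$ therefore satisfies

$$\frac{\tau}{\Lambda^2}|y|^2\le\sum_{\ell<k}\sum_{a<b}\langle y,\mathcal J_k\xi_{\ell,ab}\rangle^2\le d\Lambda^2\,|\Xi^\top y|^2.\tag{9}$$

Thus $\Phi(\cdot,X)$ is a submersion into $S^n$ at each point of $\mathcal G$. This proves the assertion about the singular part.

Let $Q=\Xi\Xi^\top+\bigoplus_ix_k^i(x_k^i)^\top$. It equals $\Xi\Xi^\top$ on $\mathcal T_k$ and the identity on the normal space.

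The first two derivatives of the map $(W,x)\mapsto F_W(x)$ are at most $\beta^C$ within distance $\beta^{-C}$ of a given point, where $\beta=\beta(W,x)\ge2$ is evaluated at that point. By induction over the layers, on $\mathcal E$ the first two derivatives of $\Phi$ are at most $d^{Ck}$ within distance $d^{-Ck}$ of $(w,X)$. Combine this with (9), and take $K=\exp(Cd^{3/4}k)$ with $C$ large. For each $w\in\mathcal G$, the quantities $|w|$, $\|Q^{-1}\|$ and the first two derivatives of $\Phi$ are then at most $K$ at all points within distance $1/K$ of $(w,X)$.

Set $r=K^{-12}$. Join $X$ to $X'$ by a path $X(t)$, $0\le t\le1$, in $S^n$ with speed at most $2\sqrt n\,r$. Consider the vector field

$$Y_t(w)=-\Xi^\top Q^{-1}\,\partial_X\Phi\,\dot X(t),$$

with all terms evaluated at $(w,X(t))$. On the balls above,

$$|Y_t|+|\operatorname{div}Y_t|+|\langle w,Y_t\rangle|\le K^{-2}.$$

So the flow $\dot w_t=Y_t(w_t)$ started in $\mathcal G$ exists up to time one and stays in those balls. Since $\partial_X\Phi\,\dot X$ is tangent to $S^n$, the value $\Phi(w_t,X(t))$ is constant.

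The time-one map is injective. It multiplies Gaussian measure locally by

$$\exp\int_0^1\big(\operatorname{div}Y_t-\langle w_t,Y_t\rangle\big)\,dt\ \ge\ e^{-1/K}.$$

Hence $P^k(X',E)\ge e^{-1/K}\big(P^k(X,E)-\mathbb P(\mathcal G^c)\big)$ for every Borel set $E$. The total variation distance is at most $\mathbb P(\mathcal G^c)+1/K$, which proves the lemma. ∎

### A.4 Proof of Theorem 1

Let $X,Y\in\mathcal X_n$. Take $k$ and $r$ as in Lemma S.5, and let $t\ge C_4d^2k$ with $C_4$ large.

*Step 1: adding noise.* Let $\mu_i$ and $\nu_i$ be the uniform distributions on the caps of geodesic radius $r$ around $x^i$ and $y^i$. Put $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$. By Lemma S.5, and because $P$ contracts total variation,

$$\mathrm{TV}\big(P^{t+k}(X,\cdot),\mu P^{t+k}\big)\le V(X)e^{-ck}.\tag{10}$$

The same bound holds for $Y$ and $\nu$.

The volume of a cap divided by its radius increases on $(0,\pi/2]$. So $\mu_i\{x:\delta(x,y)\le\varepsilon\}\le\pi\varepsilon/r$ for every $y$. As $s\le1/2$, this gives

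$$\sup_y\int\delta(x,y)^{-s}\,\mu_i(dx)\le Cr^{-s},\tag{11}$$

and likewise for $\nu_i$.

*Step 2: mixing for typical weights.* Let $F=F_{W_t}\circ\dots\circ F_{W_1}$, and fix a Borel set $E\subset S$. The law of $(F(x),F(y))$ is obtained from the law of $\rho_{t-1}$ by a fixed Markov kernel. By (2),

$$\mathbb P\big(F(x)\in E,\ F(y)\in E\big)=c_E+O\big(\delta(x,y)^{-s}e^{-ct/\log d}\big),$$

where $c_E$ does not depend on $x,y$, and the error is uniform in $E$. Integrate against $(\mu_i-\nu_i)^{\otimes2}$. The constant cancels, and (11) yields

$$\mathbb E\big(F_*\mu_i(E)-F_*\nu_i(E)\big)^2\le Cr^{-s}e^{-ct/\log d}.\tag{12}$$

Partition $S$ into at most $(5/r)^d$ cells of diameter at most $r$. Given $W_1,\dots,W_t$, the images of $\mu$ and $\nu$ are the product measures $\bigotimes_iF_*\mu_i$ and $\bigotimes_iF_*\nu_i$. Couple them one input at a time, so that the two cells agree with maximal probability. This produces $\tilde X\sim\mu P^t$ and $\tilde Y\sim\nu P^t$. By (12),

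$$\mathbb P\Big(\max_i|\tilde x^i-\tilde y^i|>r\Big)\le n(5/r)^d\big(Cr^{-s}e^{-ct/\log d}\big)^{1/2}\le\exp\Big(Cd^{7/4}k-\frac{ct}{\log d}\Big)\le e^{-k}.$$

Also, (1) and (11) give $\mathbb EV(\tilde X)\le Cn^2(1+\gamma^tr^{-s})\le Cn^2$.

*Step 3: the last $k$ layers.* Apply Lemma S.5 conditionally on $(\tilde X,\tilde Y)$. This gives

$$\mathrm{TV}(\mu P^{t+k},\nu P^{t+k})\le e^{-k}+Cn^2e^{-ck}.$$

Given $L$, take $k=\lfloor L/((C_4+1)d^2)\rfloor$ and $t=L-k$. Combining the last bound with (10), we obtain

$$\mathrm{TV}\big(P^L(X,\cdot),P^L(Y,\cdot)\big)\le\big(V(X)+V(Y)\big)\exp\Big(Cnd-\frac{cL}{d^2}\Big).\tag{13}$$

If this $k$ is too small for Lemma S.5, then (13) is trivial once $C$ is large.

*Step 4: the limit.* By (1), $\mathbb EV(X_m)\le\gamma^mV(X)+Cn^2$. Integrating (13) against $Y\sim P^m(X,\cdot)$ shows that $P^L(X,\cdot)$ is Cauchy in total variation. Its limit $\pi_n$ is invariant, does not depend on $X$, and satisfies $\int V\,d\pi_n\le Cn^2$. Convergence from every point implies uniqueness. Part 1 follows by integrating (13) against $\pi_n$ and using $V(X)\le n^2/\delta(X)$.

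All constants depend only on $\phi$ and on those in (1) and (2). If $\kappa'(1)>1$, Proposition 1 makes them uniform for large $d$, and only finitely many widths remain.

*Step 5: the lower bound.* Let $E\subset S^n$ have surface measure zero. By invariance and Lemma S.5, $\pi_n(E)\le Cn^2e^{-ck}$ for all large $k$. So $\pi_n$ is absolutely continuous.

The law of $X_L$ is carried by the image of an open subset of $\mathbb R^{Ld^2}$ under a smooth map. This image is a null set when $Ld^2<n(d-1)$, which proves part 2. ∎

### A.5 Remaining proofs

**Proof of Corollary 1.** By uniqueness, the measures $\pi_n$ are exchangeable and consistent. De Finetti's theorem provides $\mu_\infty$. It is non-atomic because $\pi_2$ gives no mass to the diagonal.

Let $\nu$ be non-atomic, and let $\nu_L$ be its image under $L$ layers. Then $\nu^{\otimes n}(\mathcal X_n)=1$, so $\mathbb E\nu_L^{\otimes n}=\nu^{\otimes n}P^L\to\pi_n$ for every $n$. On a compact space, convergence of all moment measures implies convergence in law. ∎

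**Proof of Corollary 2.** For odd $\phi$, changing the sign of one input commutes with the dynamics. By uniqueness, $\pi_n$ is invariant under each such change. It is absolutely continuous, so the labels are exactly uniform under $\pi_n$. For large $C'$, the bound of Theorem 1 is at most $(2e)^{-n}$. This proves the first claim.

By the Sauer–Shelah lemma, the class realizes at most $(300e)^{n/300}$ labelings. By Hoeffding's inequality, each matches two thirds of a uniform labeling with probability at most $e^{-n/18}$. A union bound and the first claim finish the proof. ∎

**Proof of Proposition 2.** Take $u=\Pi_0\phi(Wx)$, and regard $W$ as a map from $\mathbf 1^\perp$ to $\mathbb R^d$. Replace $DW$ by $\Pi_0DW$, and take all bases, normals and rotations $\Omega_{ab}$ inside $\mathbf 1^\perp$. Apart from the resulting change of dimension, three points need attention.

1. In Lemma S.1, use the identities
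$$|u|^2=\frac1d\sum_{a<b}(\phi(Z_a)-\phi(Z_b))^2,\qquad|u\wedge u'|^2=\frac1d\sum_{a<b<b'}\Delta_{abb'}^2,$$
where $\Delta_{abb'}$ is a $3\times3$ minor of $(\mathbf 1,\phi(Z),\phi(Z'))$. The minor $\Delta_{123}$ is affine in $\phi(Z_3')$, with slope $\pm(\phi(Z_2)-\phi(Z_1))$. So (3) applies as before.

2. In Proposition 1, the empirical means of $\phi(Z)$, $\phi(Z')$ and $(\phi(Z')-\phi(Z))/\delta_0$ are $O(d^{-1/2})$ in $L^4$. Centering therefore changes none of the limits or variance bounds. At $\rho_0=-1$, the exceptional case is linear dependence of $1,\phi(t),\phi(-t)$. For centered $\phi$, this again means that $\phi$ is odd or even.

3. In Lemma S.4, we have $|u\wedge\Pi_0Dz|\ge d^{-1/2}|\chi(z_1,z_2,z_3)|$, where $\chi$ is now the determinant with rows $(1,\phi(t_a),t_a\phi'(t_a))$. If $\chi\equiv0$, comparing Taylor coefficients shows that $\phi$ is a constant plus a monomial, hence affine. So $\chi\not\equiv0$. The density bound for three coordinates requires $\mathbb E\sigma^{-3}\le C$. This holds because $v$ is uniform on the unit sphere of a space of dimension $d-2\ge5$.

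Sections A.3 and A.4 then apply with $N=n(d-2)$. Finally, a centered non-affine activation has $\kappa(0)=0$, and $\kappa'(1)>1$ by the strict Gaussian Poincaré inequality. Hence $\rho^*=0$, and $\lambda_d>0$ for large $d$. ∎
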